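\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wbox}{\W_{\mathrm{box}}}
\newcommand{\Wunc}{\W_{\mathrm{unc}}}
\newcommand{\Wsym}{\W_{\mathrm{sym}}}
\newcommand{\Wall}{\W_{\mathrm{all}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gm}{gm}

\title{The price of nestedness in inverse robust optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse robust optimization fixes a budget on the objective value and looks for the largest set of scenarios that one decision can cover. The optimal sets need not be nested, so a scenario may lose its protection when the budget is raised. We determine how much robustness must be given up to prevent this in convex problems, measured in the volume radius.

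For $T$ budgets and $m$ uncertain parameters, the answer depends on the symmetry of the cover space. For boxes and unconditional sets the worst-case factor is $\Theta(\min\{\ln T,\,m/\ln m\})$, and its supremum over $m$ is $(1+o(1))(\ln T)/e$. For arbitrary centrally symmetric sets it is $O(\ln T\ln\ln T)$ in every dimension. Without symmetry it is exactly $T$, already in the plane. The result for boxes also gives the price of monotonicity for Nash welfare along a chain of bargaining problems.
\end{abstract}

\section{Introduction}
Protection against uncertain data costs objective value, a trade-off known as the price of robustness \cite{BS}. Berthold, Heller and Seidel \cite{BHS} turn this price into an input. Their \emph{inverse robust optimization problem} (IROP) prescribes a budget and then chooses a decision together with a largest possible set of covered scenarios. The set is taken from a \emph{cover space}. In contrast to the resilience radius or the radius of robust feasibility, its shape is part of the optimization.

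A decision maker will usually compare several budgets, and will expect that paying more protects against more. In their bi-criteria example, Berthold, Heller and Seidel observe that this expectation fails: the optimal sets are not ordered by inclusion \cite[Section~5.3]{BHS}. Hence one cannot speak of the budget from which a given scenario is covered. This defect comes from the freedom of shape, because dilates of one fixed convex set are always nested.

In this article, we ask whether that freedom is compatible with nested solutions. We require the chosen sets to grow with the budget and compare each of them with the unrestricted optimum for its own budget. We call the best achievable worst-case ratio the \emph{price of nestedness}. Ratios of this kind are studied for combinatorial problems in incremental optimization \cite{MP,LNRW}, and the conflict between monotonicity and Nash welfare is classical in bargaining theory \cite{KS,TM}. We know of no earlier bounds for the problem considered here.

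Averaging the optimal sets of $T$ budgets loses a factor $T$, and we show that nothing better is possible for general sets. Our main result is that symmetry of the sets about the nominal scenario reduces the loss exponentially, in every dimension. The optimization problem itself need not be symmetric. For unconditional sets we prove a Carleman-type inequality for convex bodies, which yields the sharp constant $1/e$. For centrally symmetric sets we give a multiscale procedure that improves a nested family until it is almost as good. In that case our bounds in $T$ still differ by a factor $\ln\ln T$, and our bounds in $m$ by a factor $\ln m$.

Section~\ref{sec:model} defines the problem and states the main theorem. Section~\ref{sec:upper} constructs nested solutions for each cover space. Section~\ref{sec:comparison} relates the results to other concepts. The examples in Section~\ref{sec:examples} prove the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

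\section{The nested inverse robust optimization problem}\label{sec:model}
We start from the parametric problem
\[
(\mathcal P_u)\qquad \min_{x\in X}\ f(x,u)\quad\text{s.t.}\quad g(x,u)\le0,
\]
with scenarios $u\in\U\subseteq\R^m$. The following assumption is in force unless stated otherwise. It includes bounded linear and convex programs with uncertain right-hand sides.

\begin{assumption}\label{ass}
The sets $X\subseteq\R^n$ and $\U$ are compact and convex. The functions $f,g$ are continuous and jointly convex on $X\times\U$. The nominal scenario is $0\in\U$, and $(\mathcal P_0)$ is feasible with optimal value $f^*$.
\end{assumption}

For a budget $\eps\ge0$, a set $W$ is \emph{$\eps$-coverable} if $0\in W\subseteq\U$ and some $x\in X$ satisfies
\[
f(x,u)\le f^*+\eps,\qquad g(x,u)\le0\qquad\text{for all }u\in W.
\]
Taking closed convex hulls preserves coverability and inclusions. We therefore use the following cover spaces:
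\begin{itemize}
\item $\Wall$, all compact convex sets containing $0$;
\item $\Wsym$, those with $W=-W$;
\item $\Wunc$, those that are \emph{unconditional}, i.e.\ invariant under all sign changes of coordinates;
\item $\Wbox$, the boxes $[-d,d]=\prod_i[-d_i,d_i]$ with $d\in\R^m_{\ge0}$.
\end{itemize}
Each is closed under intersections and under Minkowski combinations with nonnegative coefficients. A \emph{body} is a compact convex set of positive volume.

As merit function we take the volume, normalized as the \emph{volume radius} $v(W)=\vol(W)^{1/m}$. A factor $\lambda$ in $v$ corresponds to a dilation by $\lambda$. For a cover space $\W$, the IROP of \cite{BHS} is
\[
v^*(\eps)=\max\{v(W): W\in\W\text{ is $\eps$-coverable}\}.
\]
The maximum is attained by the Blaschke selection theorem. We write $\gm(d)$ for the geometric mean of the entries of $d$, so that $v([-d,d])=2\gm(d)$.

\begin{definition}
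A \emph{nested solution} on a set $E$ of budgets is a family of $\eps$-coverable sets $W_\eps\in\W$, $\eps\in E$, with $W_\eps\subseteq W_{\eps'}$ whenever $\eps\le\eps'$. Its \emph{loss} at $\eps$ is $v^*(\eps)/v(W_\eps)$, where $0/0=1$. The \emph{price of nestedness} is
\[
\pi=\inf_{\text{nested solutions}}\ \sup_{\eps\in E}\ \frac{v^*(\eps)}{v(W_\eps)}.
\]
\end{definition}

The decision $x$ may change with the budget. Budgets with $v^*(\eps)=0$ can be served by $\{0\}$, so we assume $v^*>0$ on $E$. Let $\Pi(m,T)$ be the supremum of $\pi$ over all instances with at most $m$ uncertain parameters and at most $T$ budgets. All constants below are absolute.

\begin{theorem}\label{thm:main}
Let $m\ge2$ and $T\ge3$.
\begin{enumerate}
\item[(a)] For $\Wbox$ and for $\Wunc$,
\[
\Pi(m,T)=\Theta\Big(\min\Big\{\ln T,\frac m{\ln m}\Big\}\Big),\qquad
\sup_m\Pi(m,T)=\frac{\ln T}{e}+O(\ln\ln T).
\]
\item[(b)] For $\Wsym$ there are constants $c,C>0$ with
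\[
c\min\Big\{\ln T,\frac m{\ln m}\Big\}\le\Pi(m,T)\le\min\{C\ln T\ln\ln T,\ m\}.
\]
\item[(c)] For $\Wall$ we have $\Pi(m,T)=T$. If at most $n$ decision variables are allowed, the supremum is $\min\{T,n+1\}$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:examples}. For a whole interval of budgets, the price is only doubly logarithmic in the ratio of its endpoints.

\begin{corollary}\label{cor:range}
Let $E=[\eps_0,R\eps_0]$ with $\eps_0>0$. As $R\to\infty$, the supremum of $\pi$ over all instances is $(1+o(1))(\ln\ln R)/e$ for $\Wbox$ and $\Wunc$. For $\Wsym$ it is $(\ln\ln R)^{1+o(1)}$.
\end{corollary}

We prepare the proofs with two lemmas. The first records how convexity enters.

\begin{lemma}\label{lem:mix}
Let $W_j$ be $\eps_j$-coverable and let $c_j\ge0$ with $\sum_jc_j\le1$. Then $\sum_jc_jW_j$ is $(\sum_jc_j\eps_j)$-coverable. In particular, $v^*(\theta\eps)\ge\theta v^*(\eps)$ for $\theta\in[0,1]$.
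\end{lemma}
\begin{proof}
Let $x_j$ cover $W_j$. An optimal solution $x_0$ of $(\mathcal P_0)$ covers $\{0\}$ with budget $0$. By joint convexity, $\sum_jc_jx_j+(1-\sum_jc_j)x_0$ covers $\sum_jc_jW_j$ with the stated budget.
\end{proof}

The second shows that it suffices to control the loss on average.

\begin{lemma}\label{lem:average}
Let $|E|=T<N$. Suppose that for every list $\eps_1\le\dots\le\eps_N$ of elements of $E$ there are $\eps_k$-coverable sets $W_1\subseteq\dots\subseteq W_N$ in $\W$ whose losses have geometric mean at most $\Lambda$. Then $\pi\le\Lambda^{N/(N-T)}$.
\end{lemma}
\begin{proof}
Let $\mathcal Y\subseteq\R^E$ consist of all vectors that dominate the vector of logarithmic losses of some nested solution. Convex Minkowski combinations of nested solutions are nested solutions, and $\ln v$ is concave by the Brunn--Minkowski inequality. Hence $\mathcal Y$ is convex. Put $b=N\ln\Lambda/(N-T)$. If $\ln\pi>b$, then $(b,\dots,b)$ is not in the closure of $\mathcal Y$. As $\mathcal Y$ is upward closed, separation gives a probability vector $p$ with $p^\top y>b$ for all $y\in\mathcal Y$.

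Choose integers $n_\eps\ge\lfloor(N-T)p_\eps\rfloor+1$ with sum $N$. Apply the hypothesis to the list that contains each $\eps$ exactly $n_\eps$ times, and keep for each $\eps$ the set at its last occurrence. This is a nested solution, and its logarithmic losses $y\ge0$ satisfy
\[
(N-T)\,p^\top y\le\sum_\eps n_\eps y_\eps\le N\ln\Lambda.
\]
This contradicts $p^\top y>b$.
\end{proof}

\section{Nested solutions for each cover space}\label{sec:upper}

\subsection{Boxes and unconditional sets}
The following inequality turns any sequence of unconditional bodies into an increasing one without reducing the product of the volumes. The $k$-th new body lies in a combination of the first $k$ old ones with logarithmic total weight. The weights are a variant of those in P\'olya's proof of Carleman's inequality \cite{Polya}, and the passage from numbers to bodies follows the transport proof of the Pr\'ekopa--Leindler inequality \cite{Gardner}.

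\begin{theorem}\label{thm:carleman}
Let $K_1,\dots,K_N\subseteq\R^m$ be unconditional bodies. Put $c_1=1$, $c_r=(r-1)^{r-1}/r^r$ for $r\ge2$, and
\[
Y_k=\bigcap_{l=k}^N\ \sum_{j=1}^l c_{l-j+1}K_j.
\]
Then $\prod_k\vol(Y_k)\ge\prod_k\vol(K_k)$.
\end{theorem}
\begin{proof}
\emph{Step 1: numbers.} For $s\in\R^N_{\ge0}$ put
\[
\sigma_l(s)=\sum_{j\le l}c_{l-j+1}s_j,\qquad \Phi_k(s)=\min_{l\ge k}\sigma_l(s).
\]
Let $l(k)$ be the smallest index attaining this minimum. Then $l(j)=l(k)$ for $k\le j\le l(k)$. Thus $s$ determines a partition of $\{1,\dots,N\}$ into blocks of consecutive indices, and $l(k)$ is the last index of the block of $k$.

Let $B$ be a block of length $L$ that ends at $l$, and let $a\in\R^N_{\ge0}$ be arbitrary. Since $c_1\cdots c_L=L^{-L}$, the AM--GM inequality gives $\sigma_l(a)^L\ge\prod_{j\in B}a_j$. Multiplying over the blocks, we get
\begin{equation}\label{eq:blocks}
\prod_k\sigma_{l(k)}(a)\ge\prod_ka_k\qquad\text{for all }a\in\R^N_{\ge0}.
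\end{equation}

\emph{Step 2: one variable.} Let $\varphi_k,\chi_k\colon\R_{\ge0}\to\R_{\ge0}$ be nonincreasing with bounded support. We claim that
\begin{equation}\label{eq:PL}
\prod_k\chi_k(\Phi_k(s))\ge\prod_k\varphi_k(s_k)\ \text{ for all }s
\quad\Longrightarrow\quad
\prod_k\int\chi_k\ge\prod_k\int\varphi_k.
\end{equation}
We may assume $\int\varphi_k>0$ for all $k$. For $t\in[0,1)$ define $s_k(t)$ by $\int_0^{s_k(t)}\varphi_k=t\int\varphi_k$. Then $s_k$ is increasing and locally Lipschitz, and $\varphi_k(s_k)s_k'=\int\varphi_k$ almost everywhere. The functions $y_k(t)=\Phi_k(s(t))$ are nondecreasing and locally Lipschitz.

There are finitely many partitions, and two locally Lipschitz functions have the same derivative at almost every point where they agree. So for almost every $t$ we have $y_k'(t)=\sigma_{l(k)}(s'(t))$ for all $k$, with the partition determined by $s(t)$. By \eqref{eq:blocks}, $\prod_ky_k'\ge\prod_ks_k'$. Substitution and H\"older's inequality now give
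\begin{align*}
\prod_k\Big(\int\chi_k\Big)^{1/N}
&\ge\int_0^1\prod_k\big(\chi_k(y_k)y_k'\big)^{1/N}dt\\
&\ge\int_0^1\prod_k\big(\varphi_k(s_k)s_k'\big)^{1/N}dt
=\prod_k\Big(\int\varphi_k\Big)^{1/N}.
\end{align*}

\emph{Step 3: bodies.} Apply $\Phi_k$ to $N$ vectors of $\R^m_{\ge0}$ coordinate by coordinate. Then \eqref{eq:PL} also holds for functions on $\R^m_{\ge0}$ that have bounded support and are nonincreasing in each variable. Indeed, by Step~2 its hypothesis survives integrating out one variable, and we use induction on $m$.

Let $u^j\in K_j\cap\R^m_{\ge0}$. For every $l\ge k$ we have
\[
0\le\Phi_k(u^1,\dots,u^N)\le\sum_{j\le l}c_{l-j+1}u^j.
\]
The set $\sum_{j\le l}c_{l-j+1}K_j$ is unconditional and convex, so it contains the middle vector. Hence $\Phi_k(u^1,\dots,u^N)\in Y_k$. The theorem follows from \eqref{eq:PL} for the indicator functions of $K_k\cap\R^m_{\ge0}$ and $Y_k\cap\R^m_{\ge0}$.
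\end{proof}

\begin{corollary}\label{cor:logT}
For $\Wbox$ and $\Wunc$ and $T\ge3$ budgets, $\pi\le(\ln T)/e+O(\ln\ln T)$.
\end{corollary}
\begin{proof}
For $r\ge2$ we have $c_r=(1-1/r)^r/(r-1)\le1/(e(r-1))$. Hence
\[
\sum_{r\le N}c_r\le\Lambda:=1+(1+\ln N)/e.
\]
Given $\eps_1\le\dots\le\eps_N$, let $K_k$ be optimal for $\eps_k$. The sets $Y_k/\Lambda$ are increasing, belong to the cover space, and are $\eps_k$-coverable by Lemma~\ref{lem:mix}. By Theorem~\ref{thm:carleman}, their losses have geometric mean at most $\Lambda$. Lemma~\ref{lem:average} with $N=T(1+\lceil\ln T\rceil)$ gives $\pi\le\Lambda^{1+1/\lceil\ln T\rceil}$, which is the claim.
\end{proof}

The bound in terms of the dimension rests on a dichotomy. Consider the box formed by the largest coverable deviation in each single coordinate. Either it is much larger than the optimal box, or it becomes coverable after shrinking by a factor much smaller than $m$.

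\begin{theorem}\label{thm:dim}
For $\Wbox$ and $\Wunc$, $m\ge2$ and any set of budgets, $\pi\le18\,m/\ln m$.
\end{theorem}
\begin{proof}
Let $D_\eps$ be the set of $d\in\R^m_{\ge0}$ for which $[-d,d]$ is $\eps$-coverable. It is compact, convex, downward closed in $\R^m_{\ge0}$, and increasing in $\eps$. Let $d=d(\eps)$ maximize $\gm$ on $D_\eps$, and put
\[
M_i(\eps)=\max_{z\in D_\eps}z_i,\qquad a(\eps)=\ln\frac{\gm(M(\eps))}{\gm(d(\eps))}.
\]
All ratios $M_i/d_i$ are at least $1$. So the set $B$ of indices with $M_i/d_i>\sqrt m$ has at most $2am/\ln m$ elements. With the unit vectors $\mathbf e_i$ we have
\[
M\le\sqrt m\,d+\sum_{i\in B}M_i\mathbf e_i,\qquad M_i\mathbf e_i\in D_\eps.
\]
Since $\sqrt m\le m/\ln m$, it follows for every integer $h\ge1$ that
\[
\kappa_hM(\eps)\in D_\eps\quad\text{if }a(\eps)\le h,\qquad\text{where }\kappa_h=\frac{\ln m}{(1+2h)m}.
\]
Let $z^h(\eps)$ be the supremum of $0$ and of all $\kappa_hM(\eps')$ with $\eps'\in E$, $\eps'\le\eps$ and $a(\eps')\le h$. These vectors form a chain in the compact set $D_\eps$, so $z^h(\eps)\in D_\eps$. Put
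\[
z(\eps)=\frac1\zeta\sum_{h\ge1}(1+2h)e^{-h}z^h(\eps),\qquad
\zeta=\sum_{h\ge1}(1+2h)e^{-h}=\frac{3e-1}{(e-1)^2}.
\]
Then $z(\eps)\in D_\eps$, and $z$ is nondecreasing. Keeping only the term $h=\lfloor a(\eps)\rfloor+1$ gives
\[
\gm(z(\eps))\ge\frac{\ln m}{\zeta m}\,e^{-h}\gm(M(\eps))\ge\frac{\ln m}{e\zeta m}\,\gm(d(\eps)).
\]
This proves the claim for boxes.

Now let $K$ be an unconditional body and let $d$ maximize $\gm$ on $K\cap\R^m_{\ge0}$. First-order optimality gives $\sum_i|u_i|/d_i\le m$ on $K$. Hence $\vol(K)\le(m^m/m!)\vol([-d,d])$, and so $v(K)\le e\,v([-d,d])$. The same nested boxes therefore have loss at most $e^2\zeta m/\ln m\le18\,m/\ln m$ in $\Wunc$.
\end{proof}

\subsection{Centrally symmetric sets}
General symmetric bodies share no coordinate system, and the preceding proofs do not apply. We use the inequality of Rogers--Shephard and Spingarn \cite{RS,Spingarn}: for symmetric bodies $K$ and $L$,
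\begin{equation}\label{eq:RS}
\vol(K\cap L)\vol(K+L)\ge\vol(K)\vol(L).
\end{equation}
It holds because $y\mapsto\vol(K\cap(y+L))$ is even and log-concave, is supported in $K+L$, and has integral $\vol(K)\vol(L)$.

By \eqref{eq:RS}, a body $L$ loses little when cut by $K$, provided that adding $L$ barely enlarges $K$. To keep track of such enlargements, we define for $A\in\Wsym$ and a symmetric body $Q$
\[
\psi(A,Q)=\inf\Big\{\ln\frac{\vol(A+Z)}{\vol(Z)}:\ Z\subseteq Q\text{ a symmetric body}\Big\}.
\]
This is modelled on the magnification ratios of additive combinatorics \cite{Petridis}. Clearly $\psi\ge0$, and $\psi$ is nondecreasing in $A$. The infimum makes it nonincreasing in $Q$.

\begin{lemma}\label{lem:psi}
For $A\in\Wsym$ and symmetric bodies $Q$ and $L\subseteq K$,
\[
\ln\frac{\vol(L)}{\vol(L\cap(A+Q))}\le\psi(A+K,Q)-\psi(A,Q).
\]
\end{lemma}
\begin{proof}
Let $Z\subseteq Q$ be a symmetric body. By \eqref{eq:RS},
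\[
\frac{\vol(L)}{\vol(L\cap(A+Q))}
\le\frac{\vol(A+Z+L)}{\vol(A+Z)}
\le e^{-\psi(A,Q)}\,\frac{\vol(A+K+Z)}{\vol(Z)}.
\]
Take the infimum over $Z$.
\end{proof}

\begin{theorem}\label{thm:sym}
For $\Wsym$ and $T\ge3$ budgets, $\pi=O(\ln T\ln\ln T)$.
\end{theorem}
\begin{proof}
Let $N=2^J$ with $J\ge2$, let $\eps_1\le\dots\le\eps_N$, and let $K_k$ be optimal for $\eps_k$. Suppose that $Q_1\subseteq\dots\subseteq Q_N$ are $\eps_k$-coverable symmetric bodies whose losses have geometric mean $\lambda$. For any integer $t\ge2$ we construct a new such chain whose losses have geometric mean
\begin{equation}\label{eq:improve}
\lambda'\le10Jt\,(2\lambda)^{1/t}.
\end{equation}

Put $\beta=1/(5Jt)$. For $j=0,\dots,J$, split $\{1,\dots,N\}$ into dyadic intervals of length $2^j$, and let $I_j(k)$ be the one containing $k$. We write $I\pm a$ for the interval of the same length $a$ places to the right or left of $I$. Terms that refer to intervals or indices outside $\{1,\dots,N\}$ are omitted. Put $Q_I=Q_{\max I}$.

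\emph{Step 1: greedy choice.} Going down from the root, we define sets $P_I$ and $A_I=\sum_{I'\supseteq I}P_{I'}$. Let $A^0$ be the sum of the $P_{I'}$ with $I'\supsetneq I$. If $1\in I$, put $P_I=\{0\}$. Otherwise, for $i=1,\dots,t$, choose $k_i<\min I$ to maximize $\psi(A^{i-1}+\beta K_{k_i},Q_I)$ and put $A^i=A^{i-1}+\beta K_{k_i}$. Then let $P_I=\beta\sum_iK_{k_i}$. In both cases define
\[
\Delta_I=\psi(A_I,Q_I)-\psi(A^0,Q_I)\ge0.
\]
If $1\notin I$, one of the $t$ greedy steps, say step $i$, increases $\psi$ by at most $\Delta_I/t$. No other choice in that step would have increased it more. Lemma~\ref{lem:psi} with $A=A^{i-1}\subseteq A_I$ therefore gives
\begin{equation}\label{eq:cut}
\vol\big(L\cap(A_I+Q_I)\big)\ge e^{-\Delta_I/t}\vol(L)
\end{equation}
for every $k<\min I$ and every symmetric body $L\subseteq\beta K_k$.

\emph{Step 2: the new chain.} Put
\[
S_l=Q_l+\beta K_l+\beta K_{l-1}+\sum_{j=0}^{J-1}\big(P_{I_j(l)}+P_{I_j(l)-1}+P_{I_j(l)-2}\big),
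\qquad W_k=\frac12\bigcap_{l\ge k}S_l.
\]
Apart from $Q_l$, the sum $S_l$ has at most $3Jt+2\le1/\beta$ summands $\beta K_k$, all with $k\le l$. By Lemma~\ref{lem:mix}, $S_l/2$ is $\eps_l$-coverable. So the $W_k$ are $\eps_k$-coverable, and they are increasing. We claim that
\[
L_k:=\beta K_k\cap\bigcap_{j=0}^{J-1}\big(A_{I_j(k)+1}+Q_{I_j(k)+1}\big)\subseteq2W_k.
\]
Clearly $L_k\subseteq S_l$ for $l\in\{k,k+1\}$. Let $l\ge k+2$ and write $I_j(l)=I_j(k)+a_j$. Then $a_0\ge2$, $a_J=0$, and $a_j\ge4$ implies $a_{j+1}\ge2$. Hence $a_j\in\{2,3\}$ for some $j$. The interval $I=I_j(k)+1$ ends before $l$, so $Q_I\subseteq Q_l$. Each dyadic interval containing $I$ is zero, one or two places to the left of the interval of its length that contains $l$. Thus $L_k\subseteq A_I+Q_I\subseteq S_l$, which proves the claim.

\emph{Step 3: volumes.} Repeated use of \eqref{eq:cut} gives
\[
\ln\frac{\vol(\beta K_k)}{\vol(L_k)}\le\frac1t\sum_j\Delta_{I_j(k)+1}.
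\]
When we sum over $k$, each $\Delta_I$ occurs at most $|I|$ times. Therefore
\[
\sum_k\ln\frac{\vol(\beta K_k)}{\vol(L_k)}\le\frac1t\sum_I|I|\,\Delta_I=\frac1t\sum_k\sum_{I\ni k}\Delta_I.
\]
Along the path from the root to $\{k\}$ the body $Q_I$ shrinks, which can only increase $\psi$. The inner sum therefore telescopes:
\[
\sum_{I\ni k}\Delta_I\le\psi(A_{\{k\}},Q_k)
\le\ln\frac{\vol(A_{\{k\}}+Q_k)}{\vol(Q_k)}
\le m\ln\frac{2v^*(\eps_k)}{v(Q_k)}.
\]
The last step uses $A_{\{k\}}+Q_k\subseteq S_k$. So the geometric mean of $v(\beta K_k)/v(L_k)$ is at most $(2\lambda)^{1/t}$. Together with $W_k\supseteq L_k/2$, this proves \eqref{eq:improve}.

\emph{Step 4: conclusion.} Let $\lambda^*$ be the infimum of $\lambda$ over all chains $(Q_k)$ as above. It is finite, as $Q_k=\frac1N\sum_{j\le k}K_j$ shows. By \eqref{eq:improve}, $(2\lambda^*)^{1-1/t}\le20Jt$. The choice $t=2+\lceil\ln J\rceil$ gives $\lambda^*=O(J\ln J)$. Now apply Lemma~\ref{lem:average} with $T^2\le N<2T^2$. Its exponent is at most $1+1/(T-1)$ and costs only a constant factor.
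\end{proof}

\begin{proposition}\label{prop:symdim}
For $\Wsym$ and any set of budgets, $\pi\le m$.
\end{proposition}
\begin{proof}
The set $U_\eps=\{u:\text{the segment from $-u$ to $u$ is $\eps$-coverable}\}$ is a symmetric body. It increases with $\eps$ and contains every $\eps$-coverable set of $\Wsym$. As in Auerbach's lemma, choose $u^1,\dots,u^m\in U_\eps$ with maximal absolute determinant. By Cramer's rule, $U_\eps$ lies in the sum of the $m$ segments from $-u^i$ to $u^i$. By Lemma~\ref{lem:mix}, the sets $U_\eps/m$ form a nested solution, and its loss is at most $m$.
\end{proof}

The observation in \cite{BHS} concerns several objectives. There $f^*$ is the objective vector of a nominal feasible solution, and budget vectors are ordered componentwise. The price remains polylogarithmic in this setting. The proof uses a standard two-step cover of an order, cf.\ \cite{AS}.

\begin{proposition}
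For $\Wsym$, $p$ jointly convex objectives and $T$ budget vectors, $\pi\le e\,(1+\log_2T)^{2p}$.
\end{proposition}
\begin{proof}
For each objective, arrange the occurring budgets in a balanced binary search tree. Let $\Gamma(\eps)$ consist of the vectors $b$ such that each $b_i$ lies on the path from the root to $\eps_i$. Then $|\Gamma(\eps)|\le a:=(1+\lfloor\log_2T\rfloor)^p$. If $\eps\le\eps'$, the vector $b$ of lowest common ancestors lies in $\Gamma(\eps)\cap\Gamma(\eps')$ and satisfies $\eps\le b\le\eps'$. With $K_b$ optimal for $b$, we obtain the nested solution
\[
W_\eps=\bigcap_{\eps'\in E,\ \eps'\ge\eps}\ \frac1a\sum_{b\in\Gamma(\eps'),\ b\le\eps'}K_b
\ \supseteq\ \frac1a\bigcap_{b\in\Gamma(\eps),\ b\ge\eps}K_b.
\]
For $b\ge\eps$, optimality of $K_b$ and Lemma~\ref{lem:mix} give $v(K_b+K_\eps/a)\le(1+1/a)v(K_b)$. By \eqref{eq:RS}, cutting a symmetric body $L\subseteq K_\eps/a$ by $K_b$ divides $v(L)$ by at most $1+1/a$. Starting from $K_\eps/a$ we need at most $a$ cuts, so $v(W_\eps)\ge v^*(\eps)/(ea^2)$.
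\end{proof}

\subsection{Arbitrary sets}
\begin{proposition}\label{prop:all}
For $\Wall$ and $T$ budgets, $\pi\le\min\{T,n+1\}$.
\end{proposition}
\begin{proof}
If $K_j$ is optimal for the $j$-th budget, the sets $\frac1T\sum_{j\le k}K_j$ have loss at most $T$.

For the second bound, let $X_\eps$ be the compact convex set of decisions that cover $\{0\}$ with budget $\eps$. Let $z$ be its centroid within its affine hull. By the Minkowski--Radon inequality \cite[\S34]{BF}, $x'=z-(x-z)/n$ lies in $X_\eps$ for every $x\in X_\eps$. Since $z=(x+nx')/(n+1)$, the decision $z$ covers $W/(n+1)$ whenever $x$ covers $W$. Hence $z$ covers $U_\eps/(n+1)$, where $U_\eps\in\Wall$ is the union of all $\eps$-coverable sets. These sets increase with $\eps$ and have loss at most $n+1$.
\end{proof}

\section{Comparison to other monotonicity concepts}\label{sec:comparison}

\subsection{Fixed shapes and incremental solutions}
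The radii discussed in \cite[Section~4]{BHS} and the variable-sized uncertainty sets of Chassein and Goerigk \cite{CG} scale a single shape. Nestedness is then automatic, but the shape cannot adapt to the budget. Theorem~\ref{thm:main} bounds the cost of having both properties.

Incremental optimization \cite{MP,LNRW} uses the same worst-case ratio for nested solutions of discrete problems such as $k$-median, where constant factors are attainable. Here no constant factor exists. Makarychev, Manoj and Ovsiankin \cite{MMO} construct increasing ellipsoids online for a given increasing sequence of symmetric polytopes. In our problem all budgets are known in advance, but the sets to be approximated are not increasing and their union is in general not coverable.

\subsection{Bargaining}
For boxes, the IROP maximizes $\gm(d)$ over $D_\eps$. This is the Nash bargaining solution \cite{Nash}, with one agent for each uncertain parameter. That solution can make an agent worse off when the feasible set grows, which led to the monotone solutions of \cite{KS,TM}. Shen et al.\ \cite{Shen} bound the failure of monotonicity of Nash welfare when an agent adds constraints to an allocation problem. We instead insist on exact monotonicity and determine its cost in Nash welfare.

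\begin{corollary}
Let $m\ge2$ and $T\ge3$, and let $D_1\subseteq\dots\subseteq D_T\subseteq\R^m_{\ge0}$ be nonempty, compact, convex and downward closed. There are $d^1\le\dots\le d^T$ with $d^k\in D_k$ and
\[
\max_{d\in D_k}\gm(d)\le C\min\Big\{\ln T,\frac m{\ln m}\Big\}\gm(d^k)\qquad\text{for all }k.
\]
This is best possible up to the constant $C$. The best factor that does not depend on $m$ is $(\ln T)/e+O(\ln\ln T)$.
\end{corollary}
\begin{proof}
For boxes, the proofs of Lemma~\ref{lem:average}, Corollary~\ref{cor:logT} and Theorem~\ref{thm:dim} use only the stated properties of the sets $D_\eps$. The sets $D_\eps$ of the examples in Section~\ref{sec:fading} give the lower bounds.
\end{proof}

In particular, the upper bounds of Theorem~\ref{thm:main}(a) hold for the cover space $\{\operatorname{diag}(d)Z:d\ge0\}$ of any unconditional body $Z$, for instance for axis-parallel ellipsoids. The vectors $d$ that give coverable sets again form a chain as in the corollary.

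\section{Examples}\label{sec:examples}
The lower bounds share one form. Given polytopes $K_1,\dots,K_T$ containing $0$ and a number $\omega>1$, consider the linear program
\begin{equation}\label{eq:LP}
\min\ \sum_j\omega^jx_j\quad\text{s.t.}\quad u\in\sum_jx_jK_j,\quad\sum_jx_j=1,\quad x\ge0.
\end{equation}
It satisfies Assumption~\ref{ass} with $g(x,u)=\operatorname{dist}(u,\sum_jx_jK_j)$ and a large cube $\U$. After eliminating one variable we have $n=T-1$. The nominal value is $\omega$, and we use the budgets $\eps_k=\omega^k$. Then $K_k$ is $\eps_k$-coverable, and every decision within the budget $\eps_k$ satisfies
\begin{equation}\label{eq:future}
x_j\le2\omega^{k-j}\qquad\text{for all }j.
\end{equation}

\subsection{Protection that fades on many scales}\label{sec:fading}
Here the $K_k$ are boxes. As $k$ grows, each side length repeatedly shrinks and then jumps to a much larger value. A nested solution can use the early part of such a cycle only if it pays for keeping that protection until the cycle ends. Cycles of different lengths require separate payments.

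Consider groups $\gamma=1,\dots,G$ with positive rational weights $\alpha_\gamma$ of sum $1$. Each group has a step $\tau_\gamma$ and a length $\ell_\gamma$, both positive integers, and a profile $\varphi_\gamma\colon\{0,\dots,\ell_\gamma-1\}\to(0,1]$. We put $\varphi_\gamma(r)=0$ for $r\ge\ell_\gamma$, and $L=\max_\gamma\tau_\gamma\ell_\gamma$.

\begin{lemma}\label{lem:lower}
Suppose that the positive values of each profile have geometric mean at least $A$, and that
\[
\sum_\gamma\alpha_\gamma\,\varphi_\gamma\big(\lfloor l/\tau_\gamma\rfloor-\lfloor k/\tau_\gamma\rfloor\big)\le B\qquad\text{for all integers }k\le l.
\]
Let $T>L$ and $0<\delta<1$, and let $m$ be such that all $m\alpha_\gamma/\ell_\gamma$ are positive integers. Then there is an instance \eqref{eq:LP} in dimension $m$ with $\omega=3/\delta^2$ such that, for each of the four cover spaces,
\[
\pi\ge\Big(1-\frac LT\Big)\frac A{B+2\delta}.
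\]
\end{lemma}
\begin{proof}
For each $\gamma$ and each $s\in\{0,\dots,\ell_\gamma-1\}$ we use $m\alpha_\gamma/\ell_\gamma$ coordinates of type $(\gamma,s)$. For a coordinate $i$ of this type and an index $k$, write
\[
\lfloor k/\tau_\gamma\rfloor+s=q\ell_\gamma-r,\qquad q\in\mathbb Z,\quad0\le r<\ell_\gamma.
\]
We call $r$ the \emph{remainder} of $i$ at $k$. Put $b_i^k=\delta^{-q}$, $d_i^k=b_i^k\varphi_\gamma(r)$ and $K_k=[-d^k,d^k]$. Within a group, each remainder occurs for exactly one type. Hence $\gm(d^k)\ge A\gm(b^k)$.

Let $a_{\gamma,l}(z)$ be the average of $z_i/b_i^l$ over the coordinates of group $\gamma$ with remainder $0$ at $l$. Put $h_l(z)=\sum_\gamma\alpha_\gamma a_{\gamma,l}(z)$. Consider such a coordinate, an index $k\le l$, and $r=\lfloor l/\tau_\gamma\rfloor-\lfloor k/\tau_\gamma\rfloor$. The ratio $d_i^k/b_i^l$ equals $\varphi_\gamma(r)$ if $r<\ell_\gamma$, and is at most $\delta$ otherwise. So $h_l(d^k)\le B+\delta$ for $k\le l$. For $k>l$ we have $h_l(d^k)\le\delta^{l-k}$, because $q$ grows by at most one per index.

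Take a nested solution $(W_k)$ and put $z_i^k=\max_{u\in W_k}|u_i|$. Then $z^l\le\sum_kx_kd^k$ for the decision $x$ that covers $W_l$. By \eqref{eq:future},
\begin{equation}\label{eq:pay}
h_l(z^l)\le B+\delta+2\sum_{j\ge1}(\omega\delta)^{-j}\le B+2\delta.
\end{equation}
Let $k\le T-L$. A coordinate with remainder $r$ at $k$ has remainder $0$ and the same $q$ at $k+r\tau_\gamma$. Nestedness and the AM--GM inequality give
\[
\frac{\gm(z^k)}{\gm(b^k)}\le\sum_\gamma\frac{\alpha_\gamma}{\ell_\gamma}\sum_{r=0}^{\ell_\gamma-1}a_{\gamma,k+r\tau_\gamma}\big(z^{k+r\tau_\gamma}\big).
\]
The sum of the right-hand sides over $k=1,\dots,T-L$ is at most $\sum_lh_l(z^l)$, which is at most $T(B+2\delta)$ by \eqref{eq:pay}. So for some $k$ the left-hand side is at most $T(B+2\delta)/(T-L)$. The loss at this $k$ is at least $\gm(d^k)/\gm(z^k)$, and the claim follows.
\end{proof}

\textbf{The constant $1/e$.} For $T\ge3$ let $G=L=\lfloor T/\ln T\rfloor$ and $H=\sum_{\gamma\le L}1/(\gamma+1)$. Choose
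\[
\tau_\gamma=1,\qquad\ell_\gamma=\gamma,\qquad\varphi_\gamma(r)=\frac{r+1}\gamma,\qquad\alpha_\gamma=\frac1{(\gamma+1)H}.
\]
Since $\gamma!\ge(\gamma/e)^\gamma$, we can take $A=1/e$. Since $\sum_{\gamma\ge r+1}\frac{r+1}{\gamma(\gamma+1)}=1$, we can take $B=1/H$. With $\delta=1/T$, Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:sharp}
\pi\ge\Big(1-\frac1{\ln T}\Big)\frac{H}{e(1+2H/T)}=\frac{\ln T}e-O(\ln\ln T).
\end{equation}

\textbf{Few uncertain parameters.} For $G\ge2$ let $\ell=\max\{3,\lceil\ln G\rceil\}$. Choose $\tau_\gamma=2^\gamma$, $\ell_\gamma=\ell$, $\alpha_\gamma=1/G$, and the common profile
\[
\varphi(0)=\varphi(1)=\frac1G,\qquad\varphi(r)=\frac{r-1}\ell\quad\text{for }2\le r<\ell.
\]
The product of its values is at least $G^{-2}\ell!/\ell^\ell\ge e^{-3\ell}$, so we can take $A=e^{-3}$.

Let $k\le l$ and $r_\gamma=\lfloor l/2^\gamma\rfloor-\lfloor k/2^\gamma\rfloor$. The values $\varphi(r_\gamma)$ with $r_\gamma\le1$ sum to at most $1$. If $2\le r_\gamma<\ell$, then $\varphi(r_\gamma)\le(l-k)/(2^\gamma\ell)<1$. These bounds are terms of a geometric sequence with ratio $1/2$, so they sum to at most $2$. Hence we can take $B=3/G$. With $\delta=1/G$ we obtain an instance with $G\ell$ parameters, $2^{G+1}\ell$ budgets and
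\[
\pi\ge G/(10e^3).
\]
Given $m$ and $T$, let $G=\lfloor\frac16\min\{\ln T,m/\ln m\}\rfloor$. If $G\ge2$, then $G\ell\le m$ and $2^{G+1}\ell\le e^{2G}\le T$. If $G<2$, the trivial bound $\pi\ge1$ suffices. Together with \eqref{eq:sharp} and Section~\ref{sec:upper}, this proves parts (a) and (b) of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Put $\theta=1/\ln\ln R$. The interval contains $T=O(\ln R\ln\ln R)$ grid points $\eps_0(1+\theta)^j$. Take a nested solution on the grid, and serve each budget by the largest grid point not exceeding it. By Lemma~\ref{lem:mix}, this increases the loss by a factor of at most $1+\theta$. Corollary~\ref{cor:logT} and Theorem~\ref{thm:sym} give the upper bounds.

In the example \eqref{eq:sharp}, any two budgets differ by a factor of at most $(3T^2)^T$. The largest $T$ with $(3T^2)^T\le R$ satisfies $\ln T=(1+o(1))\ln\ln R$. This gives the lower bounds.
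\end{proof}

\subsection{Sets without symmetry}
Fix $T$, let $m=2$, and define
\[
C_j=\operatorname{conv}\{(0,0),(1,j),(2,2j+1)\},\qquad\theta_k(u)=(k+1)u_1-u_2.
\]
The functional $\theta_k$ equals $1$ on the edge of $C_k$ opposite the origin. It is nonpositive on $C_j$ for $j>k$. We use \eqref{eq:LP} with $K_j=\rho^jC_j$ and let $\rho\to\infty$; the error terms may depend on $T$. For each $\rho$ we take $\omega$ so large that $\sum_{j>k}2\omega^{k-j}K_j$ lies in the unit disc for all $k$.

Consider a nested solution whose losses are at most $\lambda\le T$. By \eqref{eq:future}, the set $\rho^{-k}W_k$ lies within distance $O(1/\rho)$ of $C_k$. Let $s_k\ge0$ be the maximum of $\theta_k$ on $\rho^{-k}W_k$. The part of $C_k$ with $\theta_k\le s_k$ has area at most $s_k^2\vol(C_k)$. Hence
\[
\lambda^{-2}\vol(C_k)\le\vol(\rho^{-k}W_k)\le s_k^2\vol(C_k)+o(1),
\]
and so $s_k\ge1/\lambda-o(1)$. Let $x$ be the decision that covers $W_T$. Then $W_k\subseteq\sum_jx_jK_j$, which gives $s_k\le x_k+O(1/\rho)$. Summing over $k$ yields $T/\lambda\le1+o(1)$.

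Thus $\pi$ tends to $T$ with $n=T-1$ decision variables. Applied with $\min\{T,n+1\}$ budgets and combined with Proposition~\ref{prop:all}, this proves Theorem~\ref{thm:main}(c).

\subsection{Dependency on joint convexity}
Convexity in $x$ and in $u$ separately gives no bound at all. Let $0<\delta<1$ and $\U=[-\delta^{-2},\delta^{-2}]^2$, and consider
\[
\min_{x\in[0,1]}\ x\quad\text{s.t.}\quad(x+\delta)|u_1|\le1,\quad(1-x+\delta^2)|u_2|\le1
\]
with the budgets $0$ and $1$. Let $x$ cover the second set of a nested solution. If $x\ge1/2$, the first set satisfies $|u_1|\le2$ and has at most a fraction $2\delta$ of its optimal area. If $x<1/2$, the second set has area at most $8/\delta$, whereas $x=1$ covers a box of area at least $2/\delta^2$. Hence $\pi\ge(4\delta)^{-1/2}$, even for boxes and $m=T=2$.

\section{Conclusion}\label{sec:conclusion}
We determined the cost of requiring that a larger budget never withdraws protection from a scenario in a convex inverse robust problem. For boxes and unconditional sets the order is known jointly in $m$ and $T$, as is the leading constant in $T$. For arbitrary sets the worst case is known exactly.

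For centrally symmetric sets it remains open whether the factor $\ln\ln T$ in Theorem~\ref{thm:sym} is needed, and whether the bound $m$ can be lowered to $O(m/\ln m)$. The factor $\ln\ln T$ would disappear if Theorem~\ref{thm:carleman} held for all symmetric bodies up to a constant dilation. Merit functions other than the volume, in particular non-uniform probability measures, are not treated here.

\begin{thebibliography}{99}
\bibitem{AS} N. Alon, B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.
\bibitem{BHS} H. Berthold, T. Heller, T. Seidel. A unified approach to inverse robust optimization problems. arXiv:2105.09588.
\bibitem{BS} D. Bertsimas, M. Sim. The price of robustness. \emph{Oper. Res.} 52, 2004.
\bibitem{BF} T. Bonnesen, W. Fenchel. \emph{Theorie der konvexen K\"orper}. Springer, 1934.
\bibitem{CG} A. Chassein, M. Goerigk. Variable-sized uncertainty and inverse problems in robust optimization. arXiv:1606.07380.
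\bibitem{Gardner} R. J. Gardner. The Brunn--Minkowski inequality. \emph{Bull. Amer. Math. Soc.} 39, 2002.
\bibitem{KS} E. Kalai, M. Smorodinsky. Other solutions to Nash's bargaining problem. \emph{Econometrica} 43, 1975.
\bibitem{LNRW} G. Lin, C. Nagarajan, R. Rajaraman, D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. \emph{SIAM J. Comput.} 39, 2010.
\bibitem{MMO} Y. Makarychev, N. S. Manoj, M. Ovsiankin. Streaming algorithms for ellipsoidal approximation of convex polytopes. COLT 2022, arXiv:2206.07250.
\bibitem{MP} R. R. Mettu, C. G. Plaxton. The online median problem. \emph{SIAM J. Comput.} 32, 2003.
\bibitem{Nash} J. F. Nash. The bargaining problem. \emph{Econometrica} 18, 1950.
\bibitem{Petridis} G. Petridis. New proofs of Pl\"unnecke-type estimates for product sets in groups. \emph{Combinatorica} 32, 2012.
\bibitem{Polya} G. P\'olya. Proof of an inequality. \emph{Proc. London Math. Soc.} 24, 1926.
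\bibitem{RS} C. A. Rogers, G. C. Shephard. Convex bodies associated with a given convex body. \emph{J. London Math. Soc.} 33, 1958.
\bibitem{Shen} Z. Shen, L. Gelauff, A. Goel, A. Korolova, K. Munagala. Robust allocations with diversity constraints. arXiv:2109.15015.
\bibitem{Spingarn} J. E. Spingarn. An inequality for sections and projections of a convex set. \emph{Proc. Amer. Math. Soc.} 118, 1993.
\bibitem{TM} W. Thomson, R. B. Myerson. Monotonicity and independence axioms. \emph{Internat. J. Game Theory} 9, 1980.
\end{thebibliography}
\end{document}
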